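\documentclass[conference]{IEEEtran}
\usepackage{cite}
\usepackage{amsmath,amssymb,amsfonts}
\usepackage{amsthm}
\newtheorem{definition}{Definition}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Acc}{\mathrm{Acc}}
\newcommand{\Accm}{\mathrm{Acc}_{\mathrm{marg}}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}

\begin{document}

\title{Optimal Differentially Private Selection of the\\ Most Significant SNP using Zero-Sum Contests}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Finding the most significant SNP in a genomic study is a standard task for differentially private selection. Yamamoto and Shibuya improved its accuracy on a random model of the transmission disequilibrium test by refining the sensitivity of each SNP's score. We ask how accurate {\it any} mechanism can be on that model, and whether per-SNP tables suffice to reach the optimum. For $N$ families and $m$ SNPs, with $m\to\infty$ and $\ln^3m=o(N)$, write $\epsilon=\lambda\sqrt{24\ln m/N}$. The optimal accuracy has three phases. It is a negative power of $m$, which we determine, for $\lambda<1$; it is $\Theta((\ln\ln m)^{\lambda/2-1})$ for $1<\lambda<2$; and it is $\Theta(1)$ for $\lambda>2$. In contrast, every mechanism that sees only per-SNP tables has polynomially small accuracy for all $\lambda<2$, whatever its score, sensitivity, or noise. When one SNP is truly associated, such mechanisms need exactly twice the optimal privacy budget to find it. The improvement comes from a new mechanism that requires no data-dependent normalization. It is private on all datasets, but is not computationally efficient.
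\end{abstract}

\section{Introduction}

Genomic studies test many positions (SNPs) on the same participants, and even the name of the top position can reveal something about them. Differentially private selection \cite{DMNS,MT,MS} limits this risk at a cost in accuracy. To lower the cost, Yamamoto and Shibuya \cite{YS} introduced the Smooth Private Selection, which scales its noise by {\it smooth sensitivity} \cite{NRS}. They evaluated it on simulated transmission disequilibrium test (TDT) data by the probability of returning the most significant SNP.

However, a comparison among mechanisms does not tell us how much room is left. Moreover, all the compared mechanisms begin with the same step: they reduce the data to one table per SNP. This looks harmless, because the tables determine the correct answer and the simulated SNPs are independent. Yet privacy is defined for families, and the tables do not record which entries at different SNPs came from the same family.

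In this study, we therefore determine the best accuracy on this model, with and without the reduction. We call a mechanism that uses the reduction {\it marginal}. Our contributions, partly summarized in Table~\ref{tab}, are the following.
\begin{enumerate}
\item We construct the Contest Selection (Theorem~\ref{thm:priv}). The exponential mechanism reserves half of its budget for the normalizing constant. Our weights have a bounded sum on every dataset, so no such reserve is needed.

\item We find the exponent of the optimal accuracy for all mechanisms and for marginal mechanisms (Theorem~\ref{thm:poly}). The two differ exactly by a factor of two in $\epsilon$.

\item Between the two resulting thresholds, we determine the optimal accuracy up to a constant factor (Theorem~\ref{thm:mid}). It tends to zero, but only as a power of $\ln\ln m$.

\item We find the sharp budget for identifying a truly associated SNP with probability tending to one, and show that the factor of two persists (Theorem~\ref{thm:plant}).
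\end{enumerate}

\begin{table}[t]
\centering
\caption{Optimal accuracy at $\epsilon=\lambda\sqrt{24\ln m/N}$. The function $D$, given in (\ref{eq:D}), is positive on $(0,1)$.}
\label{tab}
\renewcommand{\arraystretch}{1.3}
\begin{tabular}{c||c|c}
 & All mechanisms & Marginal mechanisms\\ \hline
$0<\lambda\le1$ & $m^{-D(\lambda)+o(1)}$ & $m^{-D(\lambda/2)+o(1)}$\\
$1<\lambda<2$ & $\Theta((\ln\ln m)^{\lambda/2-1})$ & $m^{-D(\lambda/2)+o(1)}$\\
$\lambda>2$ & $\Theta(1)$ & $\Theta(1)$
\end{tabular}
\end{table}

\section{Related Work}

This section compares our results with earlier ones and credits the ideas that we reuse.

\subsection{Sensitivity-Based Selection}

The exponential mechanism \cite{MT} and the permute-and-flip \cite{MS} use {\it global sensitivity}. Selection with {\it smooth sensitivity} was studied in \cite{YS} and by Chaves et al.\ \cite{CF}, and better noise distributions for that framework appear in \cite{HT,YS2}. For the TDT, scores measuring the distance to a significance threshold have also been used \cite{Wang}. With scores and sensitivities computed SNP by SNP, all of these methods are marginal. Contributions 2 and 4 bound every $\epsilon$-differentially private refinement of this kind, and our mechanism exceeds that bound.

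\subsection{Selection on Random Data}

Lower bounds for private selection under product distributions are known from \cite{BU,SU,DPI}. They concern the order of the sample size for approximate selection, and so do not distinguish the phases in Table~\ref{tab}. The transition of the exponential mechanism at $\lambda=2$ corresponds to freezing in Derrida's random energy model \cite{Der}. To our knowledge, the intermediate phase and the separation from marginal mechanisms are new. Our impossibility proofs build on packing \cite{HaT} and on the observation that a private output biases each independent record only slightly \cite{MMP}. The clipped scores are in the spirit of the optimal private tests of \cite{CKM}.

\subsection{Mechanisms for Typical Datasets}

Borgs et al.\ \cite{BCSZ} extend any mechanism that is private on typical datasets to all datasets. Their extension doubles $\epsilon$, which is the very factor at stake here. Scoring a candidate by its worst pairwise comparison is used in \cite{RS,BKSW}. We instead use comparisons within sets of every size, and their zero-sum property replaces normalization.

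\section{Preliminaries}

We recall differential privacy, describe the model, and collect standard probabilistic estimates.

\subsection{Differential Privacy}

Two datasets are {\it neighboring} if they differ in the record of one family. A mechanism $M$ outputs an element of $\mathcal R=\{1,\dots,m\}$, and we write $p_r(x)=\Pr[M(x)=r]$.

\begin{definition}
$(\epsilon$-Differential Privacy \cite{DMNS}$)$\\
$M$ is $\epsilon$-differentially private if $p_r(x)\le e^\epsilon p_r(y)$ for every $r$ and all neighboring $x,y$.
\end{definition}

For datasets differing in $L$ families, the factor is $e^{\epsilon L}$. The exponential mechanism takes $p_r\propto e^{G_r}$. It is $\epsilon$-differentially private if each $G_r$ changes by at most $\epsilon/2$ between neighbors \cite{MT}.

\subsection{The TDT Model}

At each SNP, a heterozygous parent has code $+1$ or $-1$ according to the transmitted allele, and a homozygous parent has code $0$. Thus a dataset $x$ is an $N\times m$ array of {\it cells} from $\mathcal X=\{-1,0,1\}^2$, with one row per family. Let $x_{ir}\in\{-2,\dots,2\}$ be the sum of the codes in cell $(i,r)$. If $b_r$ and $c_r$ count the codes $+1$ and $-1$ at SNP $r$, then
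\[
U_r=b_r-c_r=\sum_i x_{ir},\qquad \chi_r^2=\frac{U_r^2}{b_r+c_r},
\]
with $0/0=0$. A {\it top} SNP is one that maximizes $\chi_r^2$.

Let $P$ be the uniform distribution on datasets. Under $P$, the SNPs are independent, $b_r+c_r$ is $\mathrm{Binomial}(2N,2/3)$, and, given this sum, $b_r$ is $\mathrm{Binomial}(b_r+c_r,1/2)$. These are exactly the counts simulated in \cite[Section V.A]{YS}.

\begin{definition}
$($Marginal Mechanism$)$\\
Let $n_r(\omega)$ be the number of families whose cell at SNP $r$ is $\omega\in\mathcal X$. A mechanism is marginal if its output distribution depends only on the tables $n_1,\dots,n_m$.
\end{definition}

The table $n_r$ determines $\chi_r^2$, its {\it local} and {\it smooth sensitivity}, and the upper bounds on them used in \cite{YS}.

\begin{definition}
$($Optimal Accuracy$)$\\
The accuracy of $M$ is the probability that $M(x)$ is a top SNP when $x\sim P$. Its supremum over all $\epsilon$-differentially private mechanisms is $\Acc$, and its supremum over the marginal ones is $\Accm$.
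\end{definition}

Privacy is always required on all datasets; $P$ enters only the accuracy. Let $X$ have the law of $x_{ir}$, that is, probabilities $(1,2,3,2,1)/9$ and variance $\sigma^2=4/3$. Throughout, $\lambda>0$ is fixed and
\[
\ell=\ln m,\quad \theta=\sqrt{\frac{2\ell}{\sigma^2N}},\quad \tau=\frac{2\ell}{\theta},\quad \epsilon=4\lambda\theta .
\]
Hence $\epsilon=\lambda\sqrt{24\ell/N}$. We let $m\to\infty$ with $\ell^3/N\to0$, so that $\theta\ell\to0$. Estimates are asserted for large $m$. Implied constants may depend on fixed parameters, but not on $M$.

\subsection{Basic Estimates}

The odd functions on $\{-2,\dots,2\}$ form a Euclidean plane $\mathcal H$ with inner product
\[
\ip fg=\frac{\E[f(X)g(X)]}{\sigma^2}=\frac{f(1)g(1)}3+\frac{f(2)g(2)}6 .
\]
The identity function $\iota$ has norm one. The {\it profile} of SNP $r$ is the element $\hat h_r\in\mathcal H$ defined by
\[
\sum_i f(x_{ir})=\tau\ip f{\hat h_r}\quad\text{for all }f\in\mathcal H .
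\]
Thus $U_r=\tau\ip\iota{\hat h_r}$ and $\exp(\theta\sum_if(x_{ir}))=m^{2\ip f{\hat h_r}}$. Let $P^{r,h}$ be the distribution whose density with respect to $P$ is proportional to $m^{2\ip h{\hat h_r}}$.

Let $\mathcal V$ be the event that $|n_r(\omega)-N/9|\le C\sqrt{N\ell}$ for all $r$ and $\omega$. By Hoeffding's inequality, it fails with probability at most $18m^{1-2C^2}$. In each proof, we fix $C$ so large that this is negligible against the other powers of $m$ involved.

\begin{lemma}\label{lem:basic}
(a) On $\mathcal V$, uniformly in $r$, we have $\|\hat h_r\|=O(1)$ and $\sqrt{\sigma^2N\chi_r^2}=|U_r|+o(1/\theta)$.

(b) There is $t_0$ with $\theta t_0=2\ell-O(\ln\ell)$ such that $t(y)=t_0-\theta^{-1}\ln y$ satisfies, uniformly in $y$,
\begin{align*}
mP[U_1\ge t(y)]&=(1+o(1))y&&(1/\ell\le y\le\ell),\\
mP[U_1\ge t(y)]&\le 2y&&(y\ge1/\ell).
\end{align*}
Moreover, $P[\max_r|U_r|>\tau]\to0$.

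(c) For fixed $h\in\mathcal H$, $\E_P\,m^{2\ip h{\hat h_r}}=(1+o(1))m^{\|h\|^2}$, and $\hat h_r\to h$ in probability under $P^{r,h}$.
\end{lemma}

\begin{proof}
(a) On $\mathcal V$, the quantities $\tau\|\hat h_r\|$, $U_r$, and $b_r+c_r-\sigma^2N$ are $O(\sqrt{N\ell})=O(\tau)$. The error in the second claim is therefore $O(\ell)=o(1/\theta)$.

(b) Let $\bar\Phi$ be the standard normal tail. Cram\'er's theorem for bounded i.i.d.\ summands \cite[Ch.~VIII]{Pet} states that $P[U_1\ge z\sigma\sqrt N]/\bar\Phi(z)\to1$ uniformly for $0\le z\le z_N$ whenever $z_N=o(N^{1/6})$. This covers $z\le2\sqrt{2\ell}$. Put $t_0=z_0\sigma\sqrt N$, where $m\bar\Phi(z_0)=1$, so that
\[
z_0=\sqrt{2\ell}-(\ln\ell+O(1))/(2\sqrt{2\ell}).
\]
The level $t(y)$ corresponds to $z=z_0-\ln y/\sqrt{2\ell}$. The hazard rate $-(\ln\bar\Phi)'(z)$ is increasing and lies in $[z,z+1/z]$ for $z>0$. It equals $\sqrt{2\ell}\,(1+O(\ln\ell/\ell))$ on the first range of $y$, and it is at most $\sqrt{2\ell}$ for $z\le z_0$. Integration gives both estimates, where for $z<0$ we use $1\le2\bar\Phi(z)$. The last claim follows from $m\bar\Phi(\sqrt{2\ell})\to0$.

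(c) We have $\ln\E e^{\theta h(X)}=\theta^2\sigma^2\|h\|^2/2+O(\theta^4)$ and $N\theta^4\to0$. Under $P^{r,h}$, the sum $\sum_if(x_{ir})$ has mean $\tau(\ip fh+o(1))$ and variance $O(N)=o(\tau^2)$.
\end{proof}

Given $g\in\mathcal H$, we write
\[
G_r=\theta\sum_ig(x_{ir}),\qquad \Gamma_r=G_r-\ln\sum_{s\ne r}e^{G_s},
\]
and $\bar G_A$ denotes the average of $G_s$ over $s\in A$.

\begin{lemma}\label{lem:plant}
Fix $g,h\in\mathcal H$ and $0<\delta<\ip h\iota-1$, and put $J=\|h\|^2-1-\|h-g\|^2$. There is an event $\mathcal F_r\subseteq\mathcal V$ with
\[
P^{r,h}(\mathcal F_r)\to1,\qquad P(\mathcal F_r)\ge m^{-\|h\|^2-O(\delta)},
\]
on which $\|\hat h_r-h\|\le\delta$, $U_r-\max_{s\ne r}|U_s|=\Omega(\tau)$, $r$ is the top SNP, and $\Gamma_r\ge(J-O(\delta))\ell$. This remains true after removing any event whose $P$-probability decays faster than every power of $m$.
\end{lemma}

\begin{proof}
Consider the conditions $\|\hat h_r-h\|\le\delta$, $\max_{s\ne r}|U_s|\le\tau$, and $\sum_{s\ne r}e^{G_s}\le m^{1+\|g\|^2+\delta}$. By Lemma~\ref{lem:basic} and Markov's inequality, they hold with $P^{r,h}$-probability tending to one. Under the first, $dP^{r,h}/dP\le m^{\|h\|^2+O(\delta)}$. This allows us to remove the complement of $\mathcal V$ and the event in the last sentence, and gives the bound on $P(\mathcal F_r)$. The other claims follow from Lemma~\ref{lem:basic}(a), $G_r=2\ell\ip g{\hat h_r}$, and $J=2\ip gh-\|g\|^2-1$.
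\end{proof}

\section{Theoretical Contributions}

We first construct the mechanism, and then bound how unusual a privately selected profile can be. Combining the two gives the exponent of the optimal accuracy. We then analyze the intermediate phase and the case of a true association.

For $\kappa>0$, let $\mathcal B_\kappa=\{g\in\mathcal H:\max|g|\le2\kappa\}$. When $g\in\mathcal B_{\lambda/2}$, each $G_r$ has sensitivity at most $2\lambda\theta=\epsilon/2$, so the exponential mechanism is $\epsilon$-differentially private and marginal. Our aim is to use the larger set $\mathcal B_\lambda$.

\subsection{Differentially Private Selection using Zero-Sum Contests}

\begin{definition}\label{def:contest}
$($The Contest Selection$)$\\
Take $g\in\mathcal B_\lambda$, $\eta\in(0,1)$, and positive weights $w_1,\dots,w_m$ with sum at most $1/2$. Put $K=\lceil16\eta^{-2}\ln\ell\rceil$. For $r\in A\subseteq\mathcal R$, let $\bar g_{iA}$ be the average of $g(x_{is})$ over $s\in A$, and set
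\[
\phi_{iA}=\begin{cases}
1/2&(|A|<K),\\
1/(1+\eta)&(|A|\ge K,\ |\bar g_{iA}|\le2\lambda\eta),\\
0&(\text{otherwise}),
\end{cases}
\]
\[
q_{r,A}=w_{|A|}\exp\Bigl(\theta\sum_i\phi_{iA}\,\bigl(g(x_{ir})-\bar g_{iA}\bigr)\Bigr).
\]
The mechanism outputs $r$ with probability $q_r=\min_{A\ni r}q_{r,A}$. With the remaining probability $1-\sum_rq_r$, it outputs a uniformly random SNP.
\end{definition}

Each set $A$ is a contest in which its members are compared with their average. A large contest ignores the families that lean in one direction across $A$, and can then count the other families at almost twice the usual rate.

\begin{theorem}\label{thm:priv}
On every dataset, the $j$th largest of $q_1,\dots,q_m$ is at most $w_j$. The contest selection is well defined and $\epsilon$-differentially private.
\end{theorem}

\begin{proof}
Let $A$ consist of $j$ SNPs with the largest values $q_r$. Because $\phi_{iA}$ does not depend on $r$, the exponents in $q_{r,A}$ sum to zero over $r\in A$. One of them is nonpositive, so $\min_{r\in A}q_r\le w_j$. Hence $q:=\sum_rq_r\le1/2$.

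In each of the three cases, $|\phi_{iA}(g(x_{ir})-\bar g_{iA})|\le2\lambda$, and this term depends only on family $i$. Thus $\ln q_{r,A}$, and with it $\ln q_r$, changes by at most $4\lambda\theta=\epsilon$ between neighbors $x$ and $y$. In particular, $q(y)-q(x)\le(e^\epsilon-1)/2$, so
\[
1-q(x)\le1-q(y)+\tfrac12(e^\epsilon-1)\le e^\epsilon(1-q(y)).
\]
Both terms of $p_r=q_r+(1-q)/m$ therefore satisfy the privacy inequality.
\end{proof}

For $|A|<K$, we have $q_{r,A}=w_{|A|}e^{(G_r-\bar G_A)/2}$. The next lemma shows that, on random data, the ignored families hardly affect any of the large contests.

\begin{lemma}\label{lem:bal}
Fix $g$ and $\eta$. With $P$-probability at least $1-m^{-K}$, the dataset is {\rm balanced}, meaning that for all $r\in A$ with $|A|\ge K$,
\[
q_{r,A}\ge w_{|A|}\exp\Bigl(\frac{G_r-\bar G_A-1}{1+\eta}\Bigr).
\]
\end{lemma}

\begin{proof}
Let $j=|A|$. The inequality holds unless
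\[
B:=\sum_i\bigl(g(x_{ir})-\bar g_{iA}\bigr)\mathbf 1\{|\bar g_{iA}|>2\lambda\eta\}>1/\theta .
\]
The summands are independent, symmetric, and bounded by $4\lambda$. By Hoeffding's inequality, each is nonzero with probability at most $2e^{-j\eta^2/2}$. Take $u=3j\ell\theta$. Since $\ell\theta\to0$, we have $4\lambda u\le j\eta^2/4$. From $\cosh y-1\le y^2e^y/2$,
\begin{align*}
\ln\E e^{uB}&\le N(4\lambda u)^2e^{-j\eta^2/4}=216\lambda^2\ell^3j^2e^{-j\eta^2/4}\\
&\le216\lambda^2K^2/\ell\le1,
\end{align*}
because $j^2e^{-j\eta^2/4}$ decreases for $j\ge K$. Hence $P[B>1/\theta]\le e\,m^{-3j}$. There are at most $m^j$ pairs $(r,A)$ of size $j$, and $\sum_{j\ge K}e\,m^{-2j}\le m^{-K}$.
\end{proof}

\begin{lemma}\label{lem:power}
Take $w_j=\frac{\eta}{2+2\eta}\,j^{-1-\eta}$. On a balanced dataset, for all $r\in A$ with $|A|\ge2$,
\[
q_{r,A}\ge m^{-3\eta}\exp\bigl(\min\{\Gamma_r,\Gamma_r/4\}\bigr).
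\]
For the remaining contest, $q_{r,\{r\}}=w_1$.
\end{lemma}

\begin{proof}
The weights sum to at most $1/2$. Let $j=|A|\ge2$. Jensen's inequality gives $G_r-\bar G_{A\setminus\{r\}}\ge\Gamma_r+\ln(j-1)$, so
\begin{align*}
G_r-\bar G_A&\ge(1-1/j)(\Gamma_r+\ln(j-1))\\
&\ge(1-1/j)\Gamma_r+\ln j-1 .
\end{align*}
In the resulting bound on $\ln q_{r,A}$, the coefficient of $\Gamma_r$ lies in $[1/4,1]$. The remaining factor is $\Omega(K^{-2})$ for $j<K$ and $\Omega(j^{-2\eta})$ for $j\ge K$. Both exceed $m^{-3\eta}$.
\end{proof}

\subsection{Limits on the Selected Profile}

For $h\in\mathcal H$, define
\[
I_\kappa(h)=\max\{\|h\|^2-1,\ \mathrm{dist}(h,\mathcal B_\kappa)^2\}.
\]

\begin{lemma}\label{lem:prof}
Let $M$ be $\epsilon$-differentially private, and fix $h\in\mathcal H$ and $\delta>0$. For $x\sim P$ and $\kappa=\lambda$,
\[
\Pr[\mathcal V,\ \|\hat h_{M}-h\|\le\delta]\le m^{-I_\kappa(h)+2\delta\|h\|+o(1)} .
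\]
If $M$ is marginal, this also holds with $\kappa=\lambda/2$.
\end{lemma}

\begin{proof}
We first show that, for fixed $f\in\mathcal H$,
\begin{equation}\label{eq:mgf}
\E\bigl[\mathbf 1_{\mathcal V}\,m^{2\ip f{\hat h_M}}\bigr]\le m^{\|f\|^2+4\kappa\E|f(X)|/\sigma^2+o(1)} .
\end{equation}

\noindent(I) General $M$:

Condition on $M(x)=r$ and on the first $i-1$ families. By privacy, family $i$ then has a density $\rho$ with respect to its uniform law such that $\max\rho\le e^\epsilon\min\rho$. The range of $\rho$ has length at most $e^\epsilon-1$, and $\E f(X)=0$. Therefore, the conditional mean of $e^{\theta f(x_{ir})}$ is at most
\[
1+\tfrac12\theta\epsilon\,\E|f(X)|+\tfrac12\theta^2\sigma^2\|f\|^2+O(\theta^3).
\]
Multiplying over $i$ and averaging over $r$ gives (\ref{eq:mgf}) with $\kappa=\lambda$, since $N\theta^2\sigma^2=2\ell$.

\noindent(II) Marginal $M$:

For $\omega\in\mathcal X$, write $f(\omega)$ for the value of $f$ at the sum of its codes. Let $\Delta(\omega)$ be $N\theta f(\omega)/18$ rounded toward zero. Then $\sum_\omega\Delta(\omega)=0$ and
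\[
L:=\tfrac12\sum_\omega|\Delta(\omega)|\le\tfrac14N\theta\,\E|f(X)| .
\]
For a list of tables $\mathbf n$ satisfying $\mathcal V$, let $\mathbf n^{r}$ result from subtracting $2\Delta$ from table $r$. Let $\mathbf n^r+\Delta$ result from then adding $\Delta$ to every table. All entries remain positive.

Each table of $\mathbf n^r+\Delta$ differs from that of $\mathbf n$ by $\pm\Delta$. The columns of a dataset can be arranged separately, so all cells to be changed can be placed in the first $L$ families. Since $M$ is marginal,
\[
p_r(\mathbf n)\le e^{\epsilon L}p_r(\mathbf n^r+\Delta).
\]
For integers $n,d$ with $n-N/9=O(N\theta)$ and $d=O(N\theta)$, expanding the logarithm of each factor gives
\[
\ln\frac{n!}{(n-d)!}=d\ln\frac N9+\frac{9d}{N}\Bigl(n-\frac N9-\frac d2\Bigr)+o(1),
\]
because $N\theta^3\to0$. Apply this with $n=n_r(\omega)$ and $d=2\Delta(\omega)$, and sum over $\omega$. The multinomial formula yields
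\[
\ln\frac{P(\mathbf n^r)}{P(\mathbf n)}=2\ell\ip f{\hat h_r}-\ell\|f\|^2+o(1).
\]
For each $r$, the map $\mathbf n\mapsto\mathbf n^r$ is injective. Hence the left side of (\ref{eq:mgf}) is at most
\[
e^{\epsilon L}m^{\|f\|^2+o(1)}\sum_{\mathbf n'}P(\mathbf n')\sum_rp_r(\mathbf n'+\Delta),
\]
where $\mathbf n'$ ranges over lists for which $\mathbf n'+\Delta$ has no negative entry. The double sum is at most one, and $\epsilon L\le2\lambda\ell\,\E|f(X)|/\sigma^2$. This proves (\ref{eq:mgf}) with $\kappa=\lambda/2$.

Now let $g$ be the projection of $h$ onto $\mathcal B_\kappa$, and take $f=h-g$. Then $\|f\|\le\|h\|$ and
\[
2\kappa\E|f(X)|/\sigma^2=\max_{g'\in\mathcal B_\kappa}\ip f{g'}=\ip fg .
\]
By (\ref{eq:mgf}) and Markov's inequality, the probability in the lemma is at most $m^{-\|h-g\|^2+2\delta\|h\|+o(1)}$. By Lemma~\ref{lem:basic}(c), Markov's inequality, and a union bound over $r$, it is also at most $m^{1-\|h\|^2+2\delta\|h\|+o(1)}$.
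\end{proof}

\subsection{Exponent of the Optimal Accuracy}

Let $D(\kappa)$ be the minimum of $I_\kappa(h)$ subject to $|\ip h\iota|\ge1$. The function $I_\kappa$ is even and nondecreasing along rays from the origin. We may thus take $h(1)=1+s$ and $h(2)=2-s$, which gives
\begin{multline}\label{eq:D}
D(\kappa)=\min_{s\in\mathbb R}\max\Bigl\{\frac{s^2}2,\\
\frac{(1+s-2\kappa)_+^2}{3}+\frac{(2-s-2\kappa)_+^2}{6}\Bigr\}.
\end{multline}
Here $y_+=\max\{y,0\}$. No absolute values are needed, because a minimizer lies in $0\le s\le1/2$ with or without them. We have $D(\kappa)\le(1-\kappa)_+^2$, and $D(\kappa)>0$ exactly when $\kappa<1$.

\begin{theorem}\label{thm:poly}
For every fixed $\lambda>0$,
\[
\Acc=m^{-D(\lambda)+o(1)},\qquad\Accm=m^{-D(\lambda/2)+o(1)} .
\]
\end{theorem}

\begin{proof}
Let $\kappa=\lambda$ in the first case and $\kappa=\lambda/2$ in the second.

\noindent(I) Upper bound:

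By Lemma~\ref{lem:basic}(b), $\max_rU_r\ge t(\ell)=(1-o(1))\tau$ except with probability $m^{-1+o(1)}$. On this event and $\mathcal V$, a top SNP has a bounded profile with $|\ip{\hat h_r}\iota|\ge1-o(1)$. Cover these profiles by a bounded number of $\delta$-balls with fixed centers satisfying $|\ip h\iota|\ge1$. Lemma~\ref{lem:prof} and $D(\kappa)\le1$ bound the accuracy by $m^{-D(\kappa)+O(\delta)}$. Let $\delta\to0$.

\noindent(II) Lower bound:

Fix $h$ with $\ip h\iota>1$, and let $g$ be its projection onto $\mathcal B_\kappa$. In the marginal case, use the exponential mechanism, for which $p_r=1/(1+e^{-\Gamma_r})$. In the general case, use the contest selection of Lemma~\ref{lem:power} and remove the unbalanced datasets from $\mathcal F_r$. In both cases, $p_r\ge m^{\min\{0,J\}-O(\delta+\eta)}$ on $\mathcal F_r$. Summing over $r$ with Lemma~\ref{lem:plant}, the accuracy is at least
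\[
m^{1-\|h\|^2+\min\{0,J\}-O(\delta+\eta)}=m^{-I_\kappa(h)-O(\delta+\eta)} .
\]
Let $\delta,\eta\to0$, and then let $h$ approach a minimizer.
\end{proof}

For $1<\lambda<2$, Theorem~\ref{thm:poly} separates the two classes by a power of $m$. It does not say whether constant accuracy is possible there. We settle this next.

\subsection{Detailed Analysis of the Intermediate Phase}

The contest selection uses the slower rate on sets of fewer than $K=\Theta(\ln\ln m)$ SNPs. This scale turns out to be unavoidable. About $N9^{-j}$ families have a prescribed pattern on $j$ SNPs, and the fluctuation of this number hides a change to $1/\epsilon$ families as long as $9^j\ll\ln m$. The next two lemmas make this precise.

Put $k=\lfloor(\ln\ell)/10\rfloor$, so that $9^k\le\ell^{1/4}$, and let
\[
t_*=t(k/20),\qquad W(x)=\{s:U_s\ge t_*\}.
\]
For $v\in\{\pm1\}^{W}$, family $i$ has {\it pattern} $v$ if $x_{is}=2v_s$ for all $s\in W$. Let $N_v(x)$ count these families, and put $[v]=\sum_sv_s$. We call $x$ {\it regular} if $|W|\le k$ and, for all $v$,
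\begin{equation}\label{eq:reg}
\bigl|\ln(9^{|W|}N_v/N)-2\theta[v]\bigr|\le\theta\ell^{-1/4}.
\end{equation}

\begin{lemma}\label{lem:reg}
The dataset is regular with $P$-probability $1-o(1/k)$.
\end{lemma}

\begin{proof}
Since $\E|W|\le k/10$, we have $P[|W|>k]\le(k/10)^k/k!\le e^{-k}$.

Fix a set $A$ of size $1\le j\le k$. Let $P^A$ have density proportional to $\exp(\theta\sum_{s\in A}U_s)$. On $\{W=A\}$, Lemma~\ref{lem:basic} gives
\[
dP/dP^A\le(2me^{-\theta t_*})^j\le m^{-j}\ell^{O(j)} .
\]
Under $P^A$, the number of families with a given pattern $v$ on $A$ is binomial with mean $N9^{-j}\exp(2\theta[v]+O(k\theta^2))$. Here $k\theta^2=o(\theta\ell^{-1/4})$. A violation of (\ref{eq:reg}) thus requires a relative deviation of at least $\theta\ell^{-1/4}/2$. By the Chernoff bound, its probability is at most
\[
2\exp\bigl(-\Omega(N9^{-k}\theta^2\ell^{-1/2})\bigr)\le\exp\bigl(-\Omega(\ell^{1/4})\bigr).
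\]
Summing over $j$, the at most $m^j$ sets $A$, and the $2^j$ patterns gives $\ell^{O(k)}\exp(-\Omega(\ell^{1/4}))=o(1/k)$.
\end{proof}

\begin{lemma}\label{lem:swap}
Let $M$ be $\epsilon$-differentially private, let $L$ be an integer with $0\le L\le\theta^{-1}\ln k$, and let $\mathcal U=\{\max_sU_s<u\}$ for some $u\le\infty$. For $x\sim P$,
\[
\Pr[x\text{ regular},\ \mathcal U,\ U_M\ge t_*+8L]\le2e^{(\epsilon-8\theta)L}P(\mathcal U).
\]
\end{lemma}

\begin{proof}
To {\it flip} a pattern $v$, choose $L$ families with that pattern uniformly at random and negate their codes at the SNPs in $W$. For $r\in W$, let $v^r$ be $+1$ at $r$ and $-1$ elsewhere. We define two kinds of measures on datasets.
\begin{itemize}
\item To obtain $\nu_r$, restrict $P$ to the regular $x\in\mathcal U$ with $U_r\ge t_*+8L$, and flip $v^r$. Regularity ensures $N_{v^r}\ge L$.
\item To obtain $Q$, restrict $P$ to the $x\in\mathcal U$ with $W\ne\emptyset$ and $N_{-\mathbf 1}\ge L$, and flip the pattern $-\mathbf 1=(-1,\dots,-1)$.
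\end{itemize}
The measure $Q$ does not depend on $r$ and has mass at most $P(\mathcal U)$. We claim that $\nu_r\le2e^{-8\theta L}Q$.

Suppose that $z$ arises from $x$ in the construction of $\nu_r$. The flip lowers $U_r$ by $4L$ and raises the other $U_s$, $s\in W$, by $4L$. Hence $W(z)=W(x)$, and $U_s(z)\ge t_*+4L$ for all $s\in W$. Write $v=v^r$ and $j=|W|$. Every dataset that leads to $z$ is recovered by negating, on $W$, some $L$ families of pattern $-v$ in $z$. Since $P$ is uniform,
\[
\nu_r(z)\le P(z)\binom{N_{-v}(z)}{L}\Big/\binom{N_v(z)+L}{L}.
\]
Next, negate on $W$ any $L$ families of pattern $\mathbf 1$ in $z$. The result $x'$ has $U_r(x')=U_r(x)-8L\ge t_*$ and $U_s(x')=U_s(x)$ for $s\ne r$. Thus $W(x')=W$ and $x'\in\mathcal U$, so
\[
Q(z)\ge P(z)\binom{N_{\mathbf 1}(z)}{L}\Big/\binom{N_{-\mathbf 1}(z)+L}{L}.
\]
Write these ratios with falling factorials. Every factor belonging to a pattern $v'$ is within $2L$ of $N_{v'}(x)$. Since $9^kL/N=O(\theta\ell^{-3/4}\ln k)$, (\ref{eq:reg}) shows that this factor equals
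\[
N9^{-j}\exp\bigl(2\theta[v']+O(\theta\ell^{-1/4})\bigr).
\]
Using $[v]=2-j$, $[\mathbf 1]=j$, and $\theta L\ell^{-1/4}\to0$, we obtain
\[
\frac{\nu_r(z)}{Q(z)}\le e^{4\theta L(j-2)-4\theta Lj+o(1)}\le2e^{-8\theta L},
\]
as claimed. A flip changes $L$ families, so the probability in the lemma is at most
\[
e^{\epsilon L}\sum_{r,z}\nu_r(z)p_r(z)\le2e^{(\epsilon-8\theta)L}\sum_zQ(z).\qedhere
\]
\end{proof}

\begin{theorem}\label{thm:mid}
If $1<\lambda<2$, then
\[
\Acc=\Theta\bigl((\ln\ln m)^{\lambda/2-1}\bigr).
\]
If $\lambda>2$, then $\Acc$ and $\Accm$ are both $\Theta(1)$.
\end{theorem}

\begin{proof}
(I) Upper bound for $\lambda<2$:

The mechanism $x\mapsto M(-x)$ is also private, and $P$ is symmetric. At the cost of a factor of two, it therefore suffices to bound the probability that $M(x)$ is top and $U_M\ge0$. On $\mathcal V$, this event implies $U_M\ge\max_sU_s-1/\theta$.

Put $t(0)=\infty$. For an integer $0\le n\le\sqrt k$, consider the case $t(n+1)\le\max_sU_s<t(n)$. Then $U_M\ge t_*+8L$ for
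\[
L=\Bigl\lfloor\frac1{8\theta}\Bigl(\ln\frac{k}{20(n+1)}-1\Bigr)\Bigr\rfloor .
\]
Lemma~\ref{lem:basic}(b) gives $P[\max_sU_s<t(n)]\le e^{-n/2}$. Since $\epsilon-8\theta=-8\theta(1-\lambda/2)$, Lemma~\ref{lem:swap} bounds the total contribution of the regular datasets in these cases by
\[
\sum_{n\ge0}O\Bigl(\Bigl(\frac{n+1}{k}\Bigr)^{1-\lambda/2}e^{-n/2}\Bigr)=O(k^{\lambda/2-1}).
\]
Smaller maxima have probability at most $e^{-\sqrt k/2}$. Together with irregular datasets and the failure of $\mathcal V$, they contribute $o(1/k)$.

\noindent(II) Lower bounds:

Put $\delta=1/100$. Let $\mathcal E_r$ be the event that $U_r\ge t(\delta)$ and, for every $j\ge1$, fewer than $j$ other SNPs have $|U_s|\ge t(\delta(j+1))$. By Lemma~\ref{lem:basic}(b), the second condition fails with probability at most
\[
\sum_{j\ge1}\frac{(4\delta(j+1))^j}{j!}\le\sum_{j\ge1}(8e\delta)^j<\frac12 .
\]
The two conditions are independent and the events $\mathcal E_r$ are disjoint, so their union has probability at least $\delta/3$. On $\mathcal E_r$, the $j$th largest of the other $|U_s|$ is at most $U_r-\theta^{-1}\ln(j+1)$. In particular, $r$ is the top SNP on $\mathcal E_r\cap\mathcal V$.

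If $\lambda>2$, use the exponential mechanism with $g=\lambda\iota/2$. On $\mathcal E_r$, it has $p_r\ge1/\sum_{j\ge1}j^{-\lambda/2}$, a positive constant.

If $1<\lambda<2$, use the contest selection with $g=\lambda\iota$ and $\eta=(\lambda-1)/2$. Put $\mu=\lambda/(1+\eta)>1$ and
\[
w_j=\begin{cases}aK^{\lambda/2-1}j^{-\lambda/2}&(j<K),\\ aK^{\mu-1}j^{-\mu}&(j\ge K).\end{cases}
\]
Their sum is at most $a(\frac{2}{2-\lambda}+\frac{\mu}{\mu-1})$, which equals $1/2$ for a suitable constant $a$. On $\mathcal E_r$, every $A\ni r$ of size $j$ satisfies
\[
G_r-\bar G_A\ge\frac\lambda j\ln j!\ge\lambda(\ln j-1).
\]
For $j<K$, this gives $q_{r,A}\ge aK^{\lambda/2-1}e^{-\lambda/2}$. For $j\ge K$ and a balanced dataset, it gives $q_{r,A}\ge aK^{\mu-1}e^{-\mu-1}$. By Lemma~\ref{lem:bal}, the accuracy is $\Omega(K^{\lambda/2-1})$.

Both $k$ and $K$ are $\Theta(\ln\ln m)$, which completes the proof.
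\end{proof}

\subsection{Selection of a Truly Associated SNP}

Under $P$, no SNP is associated with the disease. Now fix $\gamma>1$, choose $r^*$ uniformly, and draw the data from $P^{r^*,\gamma\iota}$. At $r^*$, a heterozygous parent then transmits the allele coded $+1$ with odds $e^{2\gamma\theta}$. By Lemma~\ref{lem:plant}, $r^*$ is the top SNP with probability tending to one. Let $\lambda^*\in(0,\gamma)$ be the unique solution of
\[
\tfrac13(\gamma-2\lambda^*)_+^2+\tfrac23(\gamma-\lambda^*)^2=\gamma^2-1 .
\]

\begin{theorem}\label{thm:plant}
The best probability with which an $\epsilon$-differentially private mechanism outputs $r^*$ tends to $0$ if $\lambda<\lambda^*$ and to $1$ if $\lambda>\lambda^*$. For marginal mechanisms, the same holds with $2\lambda^*$ in place of $\lambda^*$.
\end{theorem}

\begin{proof}
Let $\kappa=\lambda$ in the general case and $\kappa=\lambda/2$ in the marginal case. Let $h=\gamma\iota$, and let $g$ be its projection onto $\mathcal B_\kappa$. Then $J=\gamma^2-1-\|h-g\|^2$ has the sign of $\kappa-\lambda^*$.

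\noindent(I) When $J<0$:

On $\mathcal F_r$, we have $dP^{r,h}/dP\le m^{\gamma^2+O(\delta)}$. Averaging over $r$ and applying Lemmas~\ref{lem:plant} and~\ref{lem:prof}, the success probability is at most
\[
o(1)+m^{\gamma^2-1-\|h-g\|^2+O(\delta)},
\]
which tends to zero for small $\delta$.

\noindent(II) When $J>0$:

In the marginal case, $\Gamma_r\to\infty$ on $\mathcal F_r$ for small $\delta$, so the exponential mechanism succeeds with probability tending to one.

In the general case, take the contest selection of Lemma~\ref{lem:power}. For small $\delta$ and $\eta$, every balanced $x\in\mathcal F_r$ has $q_{r,A}\ge m^{J/8}$ whenever $|A|\ge2$, and so $q_r=w_1$. We amplify this constant using the distance to a set of unfavorable datasets, as in \cite{DL} and \cite[Theorem 5]{YS}. Let
\[
\mathcal C_r=\{x:q_r=w_1,\ U_r>8+\max_{s\ne r}U_s\}.
\]
These sets are disjoint, and no neighboring datasets lie in two different ones. Let $d(x)$ be the Hamming distance from $x$ to the complement of $\bigcup_r\mathcal C_r$. Put $\zeta=\epsilon/\sqrt\ell$ and $\alpha(x)=e^{-\zeta d(x)}$. With probability $\alpha(x)$, run the contest selection. Otherwise, output the $r$ with $x\in\mathcal C_r$.

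For privacy, it suffices to consider neighbors of which at least one lies in some $\mathcal C_r$. On both, the new output probabilities are $\alpha p_s$ for $s\ne r$ and $1-\alpha+\alpha p_r$ for $r$. Both $\ln\alpha$ and $\alpha$ change by at most $\zeta$, and
\[
1-\alpha+\alpha p_r\ge p_r\ge w_1e^{-\epsilon}.
\]
Changing $p$ and then $\alpha$ shows that the privacy loss is at most $\epsilon+O(\zeta)=(1+o(1))\epsilon$. Running the construction with a slightly smaller $\lambda>\lambda^*$ absorbs the excess.

Finally, one family changes $\ln q_{r,A}$ by at most $\epsilon$ and $U_r-U_s$ by at most $8$. A balanced $x\in\mathcal F_r$ therefore lies in $\mathcal C_r$ and has $d(x)=\Omega(\ell/\epsilon)$. Hence $\alpha(x)\to0$, and Lemma~\ref{lem:plant} completes the proof.
\end{proof}

\section{Conclusion}

We determined how accurately the most significant SNP can be selected under $\epsilon$-differential privacy in the TDT model of \cite{YS}. Reducing the data to per-SNP tables costs a factor of two in the privacy budget, both for the accuracy exponent and for finding a true association. No choice of sensitivity or noise can recover this loss, while zero-sum contests among SNPs do. The results are asymptotic, and we claim no improvement at the small sizes used in existing experiments. The following problems remain open:
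\begin{enumerate}
\item[i)] Attaining the same accuracy in polynomial time, since Definition~\ref{def:contest} minimizes over exponentially many sets;
\item[ii)] Determining the exact order of the accuracy at $\lambda=1$ and $\lambda=2$, and the optimal constant for $\lambda>2$;
\item[iii)] Finding how much of the gain survives under linkage disequilibrium, where Theorem~\ref{thm:priv} still holds but the proof of Lemma~\ref{lem:bal} does not apply.
\end{enumerate}

\begin{thebibliography}{99}
\bibitem{BU} M. Bafna and J. Ullman. The price of selection in differential privacy. In {\it COLT}, 2017.
\bibitem{BCSZ} C. Borgs, J. Chayes, A. Smith, and I. Zadik. Private algorithms can always be extended. arXiv:1810.12518, 2018.
\bibitem{BKSW} M. Bun, G. Kamath, T. Steinke, and Z. S. Wu. Private hypothesis selection. In {\it NeurIPS}, 2019.
\bibitem{CKM} C. Canonne, G. Kamath, A. McMillan, A. Smith, and J. Ullman. The structure of optimal private tests for simple hypotheses. In {\it STOC}, 2019.
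\bibitem{CF} I. Chaves, V. Farias, A. Perez, D. Mesquita, and J. Machado. Differentially private selection using smooth sensitivity. In {\it IEEE S\&P}, 2025. arXiv:2504.08086.
\bibitem{Der} B. Derrida. Random-energy model: An exactly solvable model of disordered systems. {\it Physical Review B}, 24, 1981.
\bibitem{DL} C. Dwork and J. Lei. Differential privacy and robust statistics. In {\it STOC}, 2009.
\bibitem{DMNS} C. Dwork, F. McSherry, K. Nissim, and A. Smith. Calibrating noise to sensitivity in private data analysis. In {\it TCC}, 2006.
\bibitem{HaT} M. Hardt and K. Talwar. On the geometry of differential privacy. In {\it STOC}, 2010.
\bibitem{HT} R. Hlad\'ik and J. T\v{e}tek. Smooth sensitivity revisited: Towards optimality. arXiv:2407.05067, 2024.
\bibitem{DPI} Lower bounds for memorization, privacy and replicability from not-so-strong data processing inequalities. Preprint, arXiv:2612.46744.
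\bibitem{MMP} A. McGregor, I. Mironov, T. Pitassi, O. Reingold, K. Talwar, and S. Vadhan. The limits of two-party differential privacy. In {\it FOCS}, 2010.
\bibitem{MS} R. McKenna and D. Sheldon. Permute-and-flip: A new mechanism for differentially private selection. In {\it NeurIPS}, 2020.
\bibitem{MT} F. McSherry and K. Talwar. Mechanism design via differential privacy. In {\it FOCS}, 2007.
\bibitem{NRS} K. Nissim, S. Raskhodnikova, and A. Smith. Smooth sensitivity and sampling in private data analysis. In {\it STOC}, 2007.
\bibitem{Pet} V. V. Petrov. {\it Sums of Independent Random Variables}. Springer, 1975.
\bibitem{RS} S. Raskhodnikova and A. Smith. Lipschitz extensions for node-private graph statistics and the generalized exponential mechanism. In {\it FOCS}, 2016.
\bibitem{SU} T. Steinke and J. Ullman. Tight lower bounds for differentially private selection. In {\it FOCS}, 2017.
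\bibitem{Wang} M. Wang et al. Mechanisms to protect the privacy of families when using the transmission disequilibrium test in genome-wide association studies. {\it Bioinformatics}, 33, 2017.
\bibitem{YS} A. Yamamoto and T. Shibuya. Differentially private selection using smooth sensitivity. In {\it IEEE IPCCC}, 2024. arXiv:2410.10187.
\bibitem{YS2} A. Yamamoto and T. Shibuya. Smooth indistinguishable distributions for differentially private mechanisms. arXiv:2612.31386, 2026.
\end{thebibliography}

\end{document}
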